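\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\setkomafont{sectioning}{\rmfamily\bfseries}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sym}{sym}
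\DeclareMathOperator{\SPD}{SPD}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Degrees of Freedom and the Complexity of Learning Student-$t$ Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Student-$t$ mixture models are a common robust substitute for Gaussian ones, and they become Gaussian as their degrees of freedom $\nu$ grow. Learning a mixture of $K$ Gaussians in $\R^d$ costs $d^{\Omega(K)}$ in the statistical query model. It is natural to ask how heavy the tails must be for this obstruction to disappear.

In this paper, we show that $\min\{d,\nu\}$ takes over the role of the dimension. We construct Student-$t$ mixtures on which every statistical query algorithm has cost at least of order $\min\{d,\nu\}^K$. Conversely, we learn every mixture of $K$ Student-$t$ distributions with unknown degrees of freedom in $[1,\nu]$ to total variation error $\varepsilon$ in time $d^{c_0}(\min\{d,\nu\}/\varepsilon)^{c_K}$. Here $c_0$ is absolute and $c_K$ depends only on $K$. No assumption on separation, weights or conditioning is needed. Consequently, statistical query algorithms can learn Student-$t$ mixtures with an exponent of $d$ independent of $K$ if and only if $\nu=d^{o(1)}$.
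\end{abstract}

%---------------------------------------
\section{Introduction}
%---------------------------------------
Student-$t$ mixture models (MMs) are used for robust clustering \cite{PM00} and as priors for image patches \cite{VS14}. Their weights, locations, scatter matrices and degrees of freedom are usually fitted by an EM algorithm. Motivated by models with many components and large data, Hertrich and Steidl \cite{HS20} minimized the negative log-likelihood by inertial and stochastic variants of the PALM algorithm. Their guarantees concern critical points, unless a global error bound is assumed. This leaves open what it costs to find the correct mixture, by any method.

For Gaussian MMs with $K$ components in $\R^d$, much is known. Moitra and Valiant \cite{MV10} and Belkin and Sinha \cite{BS10} gave polynomial time algorithms for fixed $K$. Bakshi et al.\ \cite{BDJ22} reduced the dependence on the dimension to $d^{O(K)}$. Diakonikolas, Kane and Stewart \cite{DKS17} proved that every statistical query (SQ) algorithm has cost $d^{\Omega(K)}$. Their hard instances, called parallel pancakes, hide in one direction a mixture which has many moments in common with a Gaussian. Anderson et al.\ \cite{ABB24} showed that well-separated centered Gaussians can be clustered with an exponent of $d$ independent of $K$. For heavy-tailed components, Fourier methods apply to separated univariate Cauchy mixtures \cite{QGR22} and to spherical mixtures with slowly decaying characteristic functions \cite{KKL26}. None of these results describes the passage from heavy to Gaussian tails.

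In this paper, we study this passage. If the degrees of freedom are at most $\bar\nu$, we prove that the SQ cost of learning to accuracy $\varepsilon$ lies, up to factors depending on $K$, between
\[
\min\{d,\bar\nu\}^{K}\qquad\text{and}\qquad d^{c_0}\big(\min\{d,\bar\nu\}/\varepsilon\big)^{c_K}.
\]
Thus the exponent of $d$ stays bounded in $K$ exactly when $\bar\nu=d^{o(1)}$. The tractable range includes components whose marginals converge to Gaussians. On the other hand, $\bar\nu=d^{0.01}$ already forces an exponent which grows linearly in $K$.

Both bounds come from one observation. A Student-$t$ vector has the form $X=\mu+\Sigma^{1/2}Z/R$, where $Z$ is Gaussian and $R^2$ fluctuates around $1$ by $\nu^{-1/2}$. In high dimension, $|R|$ can be read off from the norm of $X$. Given $R$, the vector $RX$ has mean $R\mu$ and covariance $\Sigma$. Hence the balance between means and covariances in the Gaussian pancakes is disturbed when $R$ varies. For the lower bound, we rescale the scatter matrices so that this balance survives to high order in $R^2-1$. For the upper bound, we show that a defect of size $\nu^{-c_K}$ always remains in the conditional fourth moments, and we use it to reduce the dimension.

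We rely on several known ideas. The lower bound modifies the Gauss--Hermite construction of \cite{DKS17} and expands the queries as in \cite{DKRS23}. The dimension reduction builds on the fourth moment argument of \cite{ABB24} for centered Gaussians. The use of Hilbert's basis theorem is due to \cite{BS10}, and that of nearby projections to \cite{MV10}. The alternation between partial clustering and robust moment estimation follows \cite{BDJ22}, with a filter in the spirit of \cite{DKK16,DKL23}.

We proceed as follows. Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:main} states the results. The lower bound is proved in Section \ref{sec:lower}. Section \ref{sec:ident} contains quantitative identifiability results, which we use in Section \ref{sec:upper} to prove the upper bound. Open questions are collected in Section \ref{sec:concl}. Some technical proofs are deferred to the appendix.

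%---------------------------------------
\section{Preliminaries}\label{sec:prelim}
%---------------------------------------
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Unit matrices and unit tensors have Frobenius norm one. By $\Sym(d)$ and $\SPD(d)$ we denote the symmetric and the symmetric positive definite matrices, by $\TV$ the total variation distance and by $\KL$ the Kullback--Leibler divergence. The letter $C$ stands for absolute constants.

For $\nu\in[1,\infty)$, let $R$ be a symmetric random variable with $\nu R^2\sim\chi^2_\nu$. For $\nu=\infty$, let $R$ be a random sign. In both cases
\begin{equation}\label{eq:Rmom}
\E R^{2j}=\prod_{i=0}^{j-1}(1+2i/\nu).
\end{equation}
Let $Z\sim\NN(0,I_d)$ be independent of $R$. The \emph{Student-$t$ distribution} $T_\nu(\mu,\Sigma)$ with $\mu\in\R^d$ and $\Sigma\in\SPD(d)$ is the law of $X=\mu+\Sigma^{1/2}Z/R$. For $\bar\nu\in[1,\infty]$, let $\MM(d,K,\bar\nu)$ be the class of all mixtures
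\[
P=\sum_k\alpha_kP_k,\qquad P_k=T_{\nu_k}(\mu_k,\Sigma_k),\qquad 1\le\nu_k\le\bar\nu,
\]
with at most $K$ components. The subclass with $\|\mu_k\|,\|\Sigma_k\|,\|\Sigma_k^{-1}\|\le2^d$ is denoted by $\MM_b(d,K,\bar\nu)$. We set
\[
d_*\coloneqq\min\{d,\bar\nu\}.
\]

An algorithm \emph{learns} a class to accuracy $\varepsilon$ if, for every $P$ in the class, it returns with probability at least $2/3$ a distribution $\hat P$ with $\TV(\hat P,P)\le\varepsilon$. It is \emph{proper} if $\hat P$ is a Student-$t$ MM with at most $K$ components. We count operations on real numbers. Elementary functions, the Gamma function and standard random variables have unit cost, and spectral decompositions have polynomial cost.

\begin{Definition}[Statistical Queries \cite{Kearns98}]
A \emph{statistical query} of tolerance $\tau$ is a measurable function $f\colon\R^d\to[-1,1]$. It is answered by an arbitrary number within $\tau$ of $\E_Pf$. An \emph{SQ algorithm} accesses $P$ only by such queries, which may be adaptive and random. If it asks $q$ queries, then its \emph{SQ cost} is $q\tau^{-2}$.
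\end{Definition}

By Hoeffding's inequality, the queries can be answered from $O(q\tau^{-2}\log(2q))$ samples.

Following Kent and Tyler \cite{KT91}, we use homogeneous coordinates. Let $D\coloneqq d+1$ and
\[
\bar x\coloneqq(x,1)\in\R^D,\qquad w\coloneqq\sqrt D\,\bar x/\|\bar x\|,\qquad Y\coloneqq ww^\tT-I.
\]
Note that $\|Y\|_F\le D$. With $T_\nu(\mu,\Sigma)$ we associate
\[
A\coloneqq\sqrt b\begin{pmatrix}\Sigma^{1/2}&\mu\\0&1\end{pmatrix},\qquad
S\coloneqq AA^\tT=b\begin{pmatrix}\Sigma+\mu\mu^\tT&\mu\\\mu^\tT&1\end{pmatrix},
\]
where $b>0$ is chosen such that $\tr S=D$. Further, we set
\[
a\coloneqq Ae_D,\qquad\Delta\coloneqq S-I,\qquad\Gamma\coloneqq\Delta-aa^\tT,\qquad\zeta\coloneqq(Z,R),\qquad g\coloneqq A\zeta .
\]
For the component $P_k$, these parameters carry the index $k$. At $x=X$ we have
\begin{equation}\label{eq:wg}
w=\pm\sqrt D\,g/\|g\|,\qquad g_D^2=bR^2,\qquad g\,|\,R\sim\NN(Ra,I+\Gamma).
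\end{equation}
Every $\hat S\in\SPD(D)$ has the above block form for unique $\hat b,\hat\mu,\hat\Sigma$, and we write $T_\nu(\hat S)\coloneqq T_\nu(\hat\mu,\hat\Sigma)$. The next two lemmas are proved in Appendix \ref{app:basic}. Their constants are uniform in $\nu\in[1,\infty]$.

\begin{Lemma}\label{lem:basic}
For $B\in\Sym(D)$, unit vectors $v\in\R^D$, $p\ge2$ and $s\in(0,1]$ the following holds true.
\begin{enumerate}[(i)]
\item $\|\zeta^\tT B\zeta-\tr B\|_{L^p}\le C_p\|B\|_F$.
\item $\Pr(|v^\tT\zeta|\le s)\le Cs$.
\item $\Pr\big((v^\tT w)^2/v^\tT Sv\notin[s,1/s]\big)\le Cs^{1/4}$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lem:tv}
Let $\min\{d,\nu\}\le M$ and $\delta<1$. If $\|\hat S-S\|_F\le\delta\lambda_{\min}(S)$ and $|1/\hat\nu-1/\nu|\le\delta$, then $\TV(T_{\hat\nu}(\hat S),T_\nu(S))\le CM^{1/2}\delta^{1/4}$.
\end{Lemma}

%---------------------------------------
\section{Complexity of Student-$t$ Mixture Models}\label{sec:main}
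%---------------------------------------
We start with the lower bound. It also applies to algorithms which are not proper.

\begin{Theorem}[Lower Bound]\label{thm:lower}
For every $K$ there exists $C_K$ such that the following holds for $d\ge C_K$ and $\bar\nu\ge2$. If an SQ algorithm learns $\MM_b(d,K,\bar\nu)$ to accuracy $2/5$ with $q$ queries of tolerance $\tau$, then
\[
q\ge\frac13\Big(\frac{\tau}{C_K}\min\{d/m,\bar\nu\}^{K/2}\Big)^{2m}\qquad\text{for all integers }m\ge1.
\]
In particular, its SQ cost is at least $d_*^K/(3C_K^2)$.
\end{Theorem}

For example, at tolerance $2C_K\min\{\sqrt d,\bar\nu\}^{-K/2}$ at least $4^{\lfloor\sqrt d\rfloor}/3$ queries are needed. The next theorem shows that $d_*$ is the correct base.

\begin{Theorem}[Upper Bound]\label{thm:upper}
There exist an absolute constant $c_0$ and, for every $K$, a constant $c_K$ and an algorithm with the following properties. Let $d\ge1$, $\bar\nu\in[1,\infty]$, $\varepsilon\in(0,\frac12]$ and $W\coloneqq d^{c_0}(d_*/\varepsilon)^{c_K}$.
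\begin{enumerate}[(i)]
\item The algorithm properly learns $\MM(d,K,\bar\nu)$ to accuracy $\varepsilon$ with at most $W$ samples and operations. This remains true if the samples come from an absolutely continuous distribution within total variation distance $(\varepsilon/d_*)^{c_K}$ of $P$.
\item On $\MM_b(d,K,\bar\nu)$, the samples can be replaced by $W$ statistical queries of tolerance $1/W$.
\end{enumerate}
\end{Theorem}

Together, the two theorems locate the transition.

\begin{Corollary}[Threshold for the Degrees of Freedom]\label{cor:threshold}
For every sequence $\bar\nu(d)\in[2,\infty]$ the following statements are equivalent.
\begin{enumerate}[(i)]
\item $\log\bar\nu(d)/\log d\to0$ as $d\to\infty$.
\item There exists $c$ such that, for all $K$ and $\varepsilon$ and all sufficiently large $d$, the class $\MM_b(d,K,\bar\nu(d))$ can be learned to accuracy $\varepsilon$ at SQ cost $d^c$.
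\end{enumerate}
In this case, $\MM(d,K,\bar\nu(d))$ can be learned from samples in time $d^{c_0+o(1)}$ for all fixed $K$ and $\varepsilon$.
\end{Corollary}

\begin{proof}
Under (i) we have $W=d^{c_0+o(1)}$, which gives (ii) and the last claim. If (i) fails, then $d_*\ge d^\gamma$ for some $\gamma>0$ and infinitely many $d$. Then Theorem \ref{thm:lower} contradicts (ii) for $K>c/\gamma$.
\end{proof}

%---------------------------------------
\section{Student-$t$ Pancakes and the Lower Bound}\label{sec:lower}
%---------------------------------------
Conditioning a Student-$t$ vector with $n$ degrees of freedom on a standardized coordinate $z$ gives a Student-$t$ vector with $n+1$ degrees of freedom. Its scatter matrix carries the factor $(n+z^2)/(n+1)$, see \cite{KN04}. Hence a single Student-$t$ distribution is a continuous mixture of thin ones. Our hard instances discretize this mixture and keep the factor.

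\begin{proof}[Proof of Theorem \ref{thm:lower}]
In this proof, $C_K$ denotes constants which depend only on $K$. Let $n\coloneqq d_*-1\ge1$, let $\pi$ be the law of $\sqrt{\chi_n^2/n}$ and let $P_0\coloneqq T_n(0,I)$. Then $P_0$ is the image of $\pi\otimes\NN(0,I_d)$ under $(r,y)\mapsto y/r$.

1. \emph{Construction.} Let $z_k$ and $\beta_k>0$, $k=1,\ldots,K$, be the nodes and weights of the Gauss--Hermite rule. It integrates polynomials of degree at most $2K-1$ exactly against $\NN(0,1)$. For $\varrho\in(0,1)$ and a unit vector $v\in\R^d$, consider the finite measure
\begin{equation}\label{eq:lift}
\sum_{k=1}^K\beta_k\,r\,\mathrm e^{-(r^2-1)z_k^2/2}\,\pi(\mathrm dr)\;\NN(\varrho rz_kv,\,I-\varrho^2vv^\tT)(\mathrm dy).
\end{equation}
In the $k$-th term, the density of $r$ is proportional to $r^n\mathrm e^{-(n+z_k^2)r^2/2}$, so that $(n+z_k^2)r^2\sim\chi^2_{n+1}$. Hence the image of \eqref{eq:lift} under $(r,y)\mapsto y/r$ equals $\kappa P_v$, where $\kappa$ is the total mass and
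\[
P_v=\sum_{k=1}^K\alpha_k\,T_{n+1}\Big(\varrho z_kv,\;\frac{n+z_k^2}{n+1}\,(I-\varrho^2vv^\tT)\Big)
\]
with weights $\alpha_k$ independent of $v$.

Under $P_0$, the density of $v^\tT x$ is at most $1/2$. Thus the union of the slabs $|v^\tT x-\varrho z_k|\le1/(20K)$ has probability at most $1/20$. The laws $T_{n+1}(0,1)$, $n\ge1$, form a tight family. We can therefore fix $\varrho=\varrho(K)$ so close to $1$ that this union has probability at least $19/20$ under $P_v$. Then $\TV(P_v,P_0)\ge9/10$. For $d\ge C_K$, both distributions belong to $\MM_b(d,K,\bar\nu)$.

2. \emph{Hermite coefficients.} Let $h_j$ be the orthonormal Hermite polynomials of $\NN(0,1)$. By Mehler's formula, the density of \eqref{eq:lift} with respect to $\pi\otimes\NN(0,I_d)$ is $1+\sum_{j\ge0}\varrho^j\epsilon_j(r)h_j(v^\tT y)$, where
\[
\epsilon_j(r)\coloneqq\sum_{k}\beta_k\Psi_j(r^2-1,z_k)-\delta_{j0},\qquad
\Psi_j(s,z)\coloneqq\sqrt{1+s}\;\mathrm e^{-sz^2/2}\,h_j\big(\sqrt{1+s}\,z\big).
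\]
Cram\'er's inequality $|h_j(x)|\le C\mathrm e^{x^2/4}$ gives $|\epsilon_j(r)|\le C_K(1+r)$ for all $j$.

By substitution, the integral of $\Psi_j(s,\cdot)$ against $\NN(0,1)$ equals $\delta_{j0}$ for every $s>-1$. Moreover, $\partial_s^i\Psi_j(0,z)$ is a polynomial in $z$ of degree at most $2i+j$. The quadrature rule is exact for it if $i<K-j/2$. Thus all derivatives of $\epsilon_j$ with respect to $s=r^2-1$ of order $i<K-j/2$ vanish at $s=0$. Using Taylor's theorem for $|s|\le1/2$ and the previous bound otherwise, we obtain
\[
|\epsilon_j(r)|\le C_K(1+r)\,|r^2-1|^{K-j/2},\qquad j<2K.
\]
Since $\|r^2-1\|_{L^p(\pi)}\le C_pn^{-1/2}$, it follows with $j'\coloneqq\min\{j,2K\}$ that
\begin{equation}\label{eq:eps}
\|\epsilon_j\|_{L^2(\pi)}\le C_K\,n^{-(2K-j')/4}\qquad\text{for all }j\ge0.
\end{equation}
In particular, $|\kappa-1|\le C_Kn^{-K/2}$.

3. \emph{A single query.} Let $|f|\le1$, and let $v,v'$ be independent and uniform on the sphere. By Step 2,
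\[
\kappa\,\E_{P_v}f-\E_{P_0}f=\sum_{j\ge0}\varrho^j\langle F_j,v^{\otimes j}\rangle,
\]
where $F_j$ is the $j$-th normalized Hermite coefficient tensor of $y\mapsto\int\epsilon_j(r)f(y/r)\,\pi(\mathrm dr)$. Bessel's inequality gives $\|F_j\|_F\le\|\epsilon_j\|_{L^2(\pi)}$. By the Cauchy--Schwarz inequality,
\[
\E_v\langle F_j,v^{\otimes j}\rangle^{2m}=\big\langle F_j^{\otimes2m},\E_v v^{\otimes2mj}\big\rangle\le\|F_j\|_F^{2m}\big(\E(v^\tT v')^{2mj}\big)^{1/2}.
\]
The last expectation is nonincreasing in $j$, and $\E(v^\tT v')^{2i}\le(2i/d)^i$. Hence the $L^{2m}$ norm of $\langle F_j,v^{\otimes j}\rangle$ is at most $\|F_j\|_F(4Km/d)^{j'/4}$. Together with \eqref{eq:eps} and $n\ge d_*/2$, this yields
\begin{equation}\label{eq:query}
\|\E_{P_v}f-\E_{P_0}f\|_{L^{2m}}\le C_K\sum_{j\ge0}\varrho^j\Big(\frac1n\Big)^{\frac{2K-j'}4}\Big(\frac md\Big)^{\frac{j'}4}\le C_K\min\{d/m,\bar\nu\}^{-K/2}\eqqcolon\tau_0.
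\end{equation}

4. \emph{Conclusion.} For $P_0$, answer each query $f$ by $\E_{P_0}f$. For $P_v$, give the same answer if it is admissible, and $\E_{P_v}f$ otherwise. Run the algorithm on both inputs with the same random bits. The queries of the first run are independent of $v$. By \eqref{eq:query} and Markov's inequality, the two runs differ with probability at most $q(\tau_0/\tau)^{2m}$. If this is less than $1/3$, then with positive probability both runs succeed and have the same output. This would give $\TV(P_v,P_0)\le4/5$, in contradiction to Step 1.
\end{proof}

\begin{Remark}
In \eqref{eq:query} with $m=1$, the degrees of freedom and the dimension enter in the same way. Each of the $2K$ matched orders contributes either a factor $n^{-1/4}$ or a factor $d^{-1/4}$. This is the origin of the minimum. \hfill$\Box$
\end{Remark}

%---------------------------------------
\section{Polynomial Identifiability}\label{sec:ident}
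%---------------------------------------
For the upper bound, all losses have to be polynomial in $\bar\nu$. We obtain such estimates from the following version of an argument of Belkin and Sinha \cite{BS10}.

\begin{Lemma}\label{lem:semi}
Let $\mathcal X_N\subset\R^n$, $N\ge2$, be increasing compact sets such that $\{(x,N):x\in\mathcal X_N\}$ is semi-algebraic. Let $f,f_0,f_1,\ldots$ be polynomials, and suppose that $f$ vanishes at every common zero of the $f_j$ in $\bigcup_N\mathcal X_N$. Then there exist $J$ and $c$ such that for all $N\ge2$ and $x\in\mathcal X_N$,
\[
\max_{j\le J}|f_j(x)|\le N^{-c}\quad\text{implies}\quad|f(x)|<1/N.
\]
\end{Lemma}

\begin{proof}
By Hilbert's basis theorem, some $f_0,\ldots,f_J$ generate the ideal of all $f_j$. Let $\phi(N)$ be the minimum of $\min\{1,\max_{j\le J}|f_j|\}$ on $\{x\in\mathcal X_N:|f(x)|\ge1/N\}$, with $\phi(N)\coloneqq1$ if this set is empty. Then $\phi$ is positive and nonincreasing. It is semi-algebraic by the Tarski--Seidenberg theorem. Semi-algebraic functions grow at most polynomially \cite[Proposition 2.6.1]{BCR98}. Applying this to $1/\phi$ gives $\phi(N)>N^{-c}$ for some $c$ and all $N\ge2$.
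\end{proof}

The next lemma is the only place where the upper bound uses heavy tails. It is false for Gaussians.

\begin{Lemma}[Weighted Fourth Moments]\label{lem:tails}
There exist $J$ and $c$, depending only on $K$, with the following property. Let $N\ge2$. For at most $K$ indices $k$, let $\alpha_k,1/\nu_k\in[1/N,1]$, $b_k\in[1/N,N]$, $|\gamma_k|\le N$ and $m_k\in[0,N]$, and let $R_k$ have $\nu_k$ degrees of freedom. If
\[
f_j\coloneqq\sum_k\alpha_k\,\E\Big[(b_kR_k^2)^j\big(3\gamma_k^2+6\gamma_km_kR_k^2+m_k^2R_k^4\big)\Big]
\]
satisfies $|f_j|\le N^{-c}$ for $j=0,\ldots,J$, then $\sum_k(\gamma_k^2+m_k^2)\le1/N$.
\end{Lemma}

\begin{proof}
By \eqref{eq:Rmom}, the $f_j$ are polynomials in $(\alpha_k,1/\nu_k,b_k,\gamma_k,m_k)_k$. By Lemma \ref{lem:semi}, it suffices to show that $\gamma_k=m_k=0$ if all $f_j$ vanish. Let $\pi_k$ be the density of $b_kR_k^2$, which is positive on $(0,\infty)$. The $f_j$ are the moments of
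\[
\sum_k\alpha_k\pi_k(y)p_k(y),\qquad p_k(y)\coloneqq3\gamma_k^2+6\gamma_km_k\,y/b_k+m_k^2\,y^2/b_k^2.
\]
This function is integrable and decays exponentially. Hence it vanishes if all its moments do. But for all sufficiently small $y>0$ we have $p_k(y)\ge0$ for every $k$, with equality only if $\gamma_k=m_k=0$.
\end{proof}

Next we consider univariate mixtures. We describe $T_\nu(\mu,\sigma^2)$ by $\theta=(t,\mu,\sigma^2)$ with $t=1/\nu$, and denote its density by $p_\theta$. Let $\mathcal U_N$ be the set of mixtures with at most $K$ components, weights at least $1/N$ and parameters in $[0,1]\times[-N,N]\times[1/N,N]$.

\begin{Lemma}\label{lem:univ}
There exists $c=c(K)$ such that for $N\ge2$ the following holds. From $N^c$ queries of tolerance $N^{-c}$ to $p\in\mathcal U_N$ and with $N^c$ operations, one finds $\hat p\in\mathcal U_N$ such that each parameter $\theta$ of either mixture is within $1/N$ of a parameter of the other.
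\end{Lemma}

\begin{proof}
1. The functions $p_\theta$ are linearly independent. Indeed, for $\nu<\infty$, the density $p_\theta$ is a multiple of $((x-z)(x-\bar z))^{-(\nu+1)/2}$ with $z=\mu+\mathrm i\sqrt\nu\sigma$. Continue a vanishing linear combination analytically towards such a point $z$. Among the terms which are singular at $z$, the one with the largest $\nu$ dominates, so that its coefficient is zero. Thus only Gaussians remain, and these are distinguished by their decay as $x\to\infty$.

2. We claim that $\hat p\in\mathcal U_N$ has the stated property if the distribution functions of $p$ and $\hat p$ differ by at most $\epsilon\coloneqq N^{-c'}$, for a suitable $c'=c'(K)$. By symmetry, it suffices to treat the parameter $\theta_1$ of $p$. With $y\coloneqq(\sigma^2+t(x-\mu)^2)^{-1}$ we have
\[
p_\theta'=-(1+t)(x-\mu)\,y\,p_\theta,\qquad y'=-2t(x-\mu)\,y^2.
\]
Hence $f_j\coloneqq(p-\hat p)^{(j)}(x)$ is a polynomial in $x$, in $\theta_l$, $y_l$, $\beta_l\coloneqq\alpha_lp_{\theta_l}(x)$, and in their counterparts for $\hat p$. We regard the $\beta_l,\hat\beta_l\in[0,N]$ and $x\in[-N,N]$ as free variables. Together with the bounds on the parameters and the equations for $y_l,\hat y_l$, this defines sets $\mathcal X_N$ as in Lemma \ref{lem:semi}. If all $f_j$ vanish, then analyticity and Step 1 give
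\[
f\coloneqq\beta_1\prod_l\|\theta_1-\hat\theta_l\|^2=0.
\]
Now take $x=\mu_1$, where $\beta_1\ge N^{-4}$. The standard Student-$t$ density is $\E[|R|\varphi(Rx)]$ with the normal density $\varphi$. Hence $|p_\theta^{(j)}|\le C_jN^{j+1}$. Difference quotients of the distribution functions with step $h$ give $|f_j|\le C_j(\epsilon h^{-j-1}+hN^{j+2})$. For large $c'$ and suitable $h$, Lemma \ref{lem:semi} therefore applies with $N^{2K+4}$ in place of $N$. It yields $f\le N^{-2K-4}$, and the claim follows.

3. The densities in $\mathcal U_N$ are bounded by $N$. By Lemma \ref{lem:basic}(ii) their tails decay at a uniform polynomial rate. By Lemma \ref{lem:tv} they depend H\"older continuously on the parameters, with a constant polynomial in $N$. We can thus query the distribution function of $p$ on a grid of polynomial size, and find a suitable $\hat p$ by searching a parameter grid of polynomial size. The distribution functions of the candidates are evaluated by numerical integration.
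\end{proof}

As in \cite{MV10}, we combine univariate estimates along nearby directions. From now on, to \emph{guess} a quantity means to draw it uniformly from a finite set, box or ball which is known to contain it. If several cases are possible, the algorithm guesses which one occurs.

\begin{Lemma}[Learning on a Subspace]\label{lem:subspace}
Let $N\ge2$ and let $\Pi$ be the orthogonal projection onto a given subspace $U\subseteq\R^d$ with $1\le\dim U\le N$. Let $P\in\MM(d,K,\infty)$ satisfy $\alpha_l\ge1/N$ and $\|\mu_l\|,\|\Sigma_l\|\le N$ for all $l$. For some $c=c(K)$, there is an algorithm using $N^c$ queries of tolerance $N^{-c}$ and $d^2N^c$ operations which, for each fixed $k$, returns with probability at least $N^{-c}$ one of the following:
\begin{enumerate}[(a)]
\item $1/\nu_k$, $\Pi\mu_k$ and $\Pi\Sigma_k\Pi$ up to an error $1/N$ in Frobenius norm, or
\item a unit vector $v$ and $x_0\in\R$ with $v^\tT\Sigma_lv+(v^\tT\mu_l-x_0)^2\le1/N$ for some $l$.
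\end{enumerate}
\end{Lemma}

\begin{proof}
For $u\in U$, let $\theta_l(u)\coloneqq(1/\nu_l,u^\tT\mu_l,u^\tT\Sigma_lu)$ be the parameter of $u^\tT x$ under $P_l$. Let $G$ be standard Gaussian in $U$ and $v\coloneqq G/\|G\|$. For nonzero $\mu\in U$ and a nonzero symmetric map $B$ on $U$ we have
\[
\Pr(|G^\tT\mu|\le s\|\mu\|)\le s,\qquad\Pr(|G^\tT BG|\le s\|B\|)\le C\sqrt s.
\]
The second bound follows by conditioning on all eigencoordinates except a dominant one. Hence, for some $c_1=c_1(K)$, with probability at least $1/2$,
\begin{equation}\label{eq:generic}
\|\theta_l(u)-\theta_k(u)\|\le N^{c_1}\|\theta_l(v)-\theta_k(v)\|\quad\text{for all }l\text{ and all }u\in U,\ \|u\|\le2.
\end{equation}
If $v^\tT\Sigma_lv\le1/(2N)$ for some $l$, then guessing $x_0\in[-N,N]$ gives (b).

Otherwise, let $s_0\coloneqq N^{-8}$ and $s_{i+1}\coloneqq s_i^{c_2}$ with a large $c_2=c_2(K)$. For some $i<K$, none of the distances $\|\theta_l(v)-\theta_k(v)\|$ lies in $(s_{i+1},s_i]$. We guess $i$, and we guess $\theta_k(v)$ up to $s_i/10$. Let $h\coloneqq s_i^2$, let $u\in U$ be a unit vector and let $v'\in\{v,v\pm hu\}$. Then $\|\theta_l(v')-\theta_l(v)\|\le4Nh\le s_i/10$, and the law of $v'^\tT x$ lies in $\mathcal U_{4N}$.

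We apply Lemma \ref{lem:univ} to this law with $1/s_{i+1}$ in place of $N$. Some estimated parameter lies within $s_i/2$ of our guess, and we select one. It is within $s_{i+1}$ of some $\theta_l(v')$ with $\|\theta_l(v)-\theta_k(v)\|\le s_i$. By the choice of $i$, this distance is even at most $s_{i+1}$. By \eqref{eq:generic}, we thus know $\theta_k(v')$ up to $2N^{c_1}s_{i+1}$. First and second differences give $u^\tT\mu_k$ and $u^\tT\Sigma_ku$ up to $8N^{c_1}s_{i+1}/h^2$. For large $c_2$, polarization in an orthonormal basis of $U$ gives (a).
\end{proof}

%---------------------------------------
\section{Dimension Reduction and the Upper Bound}\label{sec:upper}
%---------------------------------------
We first construct a procedure which either finds a component or splits the mixture. Fix $K$ and $M\ge10$. We call a positive number \emph{moderate} if it lies between $M^{-c}$ and $M^c$ for some $c=c(K)$. We write $x\lesssim y$ if $x\le M^cy$, where $c=c(K)$ does not depend on the accuracies which we choose below. A computation is \emph{efficient} if it costs at most $D^C$ times a moderate number.

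\begin{Assumption}\label{ass}
We have $P\in\MM(d,K,\bar\nu)$ with $d_*\le M$ and $\alpha_k\ge1/M$ for all $k$. The data distribution $\tilde P$ is absolutely continuous and $\TV(\tilde P,P)\le\eta$. Here $\eta$ is a sufficiently small moderate number, which is fixed after all other constants.
\end{Assumption}

This assumption is in force until the proof of Theorem \ref{thm:upper}. We work with reweighted distributions $Q=u\tilde P/\int u\dd\tilde P$, where $u\colon\R^d\to[0,1]$ is efficiently computable and has moderate mass. Expectations under $Q$ of functions bounded by $D^C$ can be estimated efficiently by queries to $\tilde P$. Every array of expectations below is estimated with error at most $\eta$ in Frobenius norm.

\subsection{Normalization and Filtering}

We call $Q$ \emph{normalized} if $\|\E_QY\|_F\le1/D$. The equation $\E_QY=0$ is the likelihood equation of the standard Cauchy distribution, so that normalizing means to fit one Cauchy distribution and to standardize the data. The parameters $S_k,\Delta_k,\ldots$ always refer to the current coordinates.

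\begin{Lemma}\label{lem:normalize}
From samples of $Q$, one efficiently finds with high probability an affine change of coordinates which normalizes $Q$. If $Q$ is bounded by a moderate multiple of an element of $\MM_b(d,K,\infty)$, then statistical queries suffice.
\end{Lemma}

The proof can be found in Appendix \ref{app:normalize}. We call a set $E\subset\R^d$ a \emph{separator} if each $P_l$ gives probability at least $1-1/M$ to $E$ or to its complement, and both cases occur.

\begin{Lemma}\label{lem:split}
Let $\xi\colon\R^d\to\R$ satisfy $P_l(|\xi-\xi_l|>r)\le1/M$ for some numbers $\xi_l$ and $r>0$. Suppose that $\min_l\xi_l\le s_-+r$, $\max_l\xi_l\ge s_+-r$ and $s_+-s_-\ge4Kr$. If $s$ is uniform in $[s_-,s_+]$, then $\{\xi>s\}$ is a separator with probability at least $1/2$.
\end{Lemma}

\begin{proof}
With probability at least $1/2$, we have $|s-\xi_l|>r$ for all $l$. Such an $s$ lies between $\min_l\xi_l$ and $\max_l\xi_l$.
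\end{proof}

The filter needs moment bounds for quadratic and quartic forms in $w$.

\begin{Lemma}\label{lem:quad}
Let $Q$ be normalized and $\TV(Q,P)\le3\eta$. Then $\|S_k\|\le CM$, and under $P_k$ we have
\begin{equation}\label{eq:norm}
\big\|\,\|g\|^2/D-1\big\|_{L^{16}}\lesssim D^{-1/2},\qquad\Pr(\|g\|^2<D/2)\lesssim D^{-8}.
\end{equation}
Further, there is a moderate $\sigma\ge1$ with $\|\langle B,Y-\Delta_k\rangle\|_{L^2(P_k)}\le\sigma$ for all unit $B\in\Sym(D)$.
\end{Lemma}

\begin{proof}
Let $v$ be a top unit eigenvector of $S_k$. By Lemma \ref{lem:basic}(i) and the Paley--Zygmund inequality, $(v^\tT g)^2\ge\|S_k\|/2$ holds with an absolute probability $p_0>0$. By Markov's inequality, $\|g\|^2>2D/p_0$ has probability at most $p_0/2$. Hence $(v^\tT w)^2\ge p_0\|S_k\|/4$ has probability at least $p_0/2$ under $P_k$, and at least $p_0/(4M)$ under $Q$. Since $\E_Q(v^\tT w)^2\le2$, we get $\|S_k\|\le CM$. Thus $\|S_k\|_F^2\le CMD$, and Lemma \ref{lem:basic}(i) yields \eqref{eq:norm}.

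Next, $\langle B,Y-\Delta_k\rangle=w^\tT B'w$ with $B'\coloneqq B-D^{-1}\tr(BS_k)I$. We have $\tr(B'S_k)=0$ and $\|B'\|_F\lesssim1$. Hence $\|g^\tT B'g\|_{L^2}\lesssim1$ by Lemma \ref{lem:basic}(i). If $\|g\|^2\ge D/2$, then $|w^\tT B'w|\le2|g^\tT B'g|$. On the complement we use $|w^\tT B'w|\lesssim D$ and \eqref{eq:norm}.
\end{proof}

We set
\[
r\coloneqq2\sigma\sqrt M+1,\qquad\Lambda_2\coloneqq(11Kr)^2.
\]
A symmetric tensor $T$ of order four is \emph{harmonic} if its partial trace vanishes. We write $T(z)\coloneqq\langle T,z^{\otimes4}\rangle$. With $J$ from Lemma \ref{lem:tails} and a level $\ell\ge1$ chosen later, we define for $j=0,\ldots,J$ the weights $\omega_j(z)\coloneqq\min\{z_D^2/\ell,1\}^j$ and the tensors
\begin{equation}\label{eq:Tj}
\TT_j\coloneqq\sum_k\alpha_k\,\E\Big[\min\{b_kR_k^2/\ell,1\}^j\,\sym\big(3\Gamma_k\otimes\Gamma_k+6R_k^2\,\Gamma_k\otimes a_k^{\otimes2}+R_k^4\,a_k^{\otimes4}\big)\Big].
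\end{equation}
Here $\sym$ averages over all permutations of the indices.

\begin{Lemma}\label{lem:quart}
In the setting of Lemma \ref{lem:quad}, suppose that $\E_Q\langle B,Y\rangle^2\le\Lambda_2+1$ for all unit $B$. Then $\|\Delta_k\|_F\lesssim1$. Moreover, there is a moderate $\Lambda_4\ge1$ such that, uniformly in $\ell$, all harmonic unit tensors $T$ satisfy
\[
\E_PT(w)^2\le\Lambda_4,\qquad\big|\E_P[\omega_j(w)T(w)]-\langle T,\TT_j\rangle\big|\lesssim D^{-1/2}.
\]
\end{Lemma}

\begin{proof}
Let $B=\Delta_k/\|\Delta_k\|_F$. The event $\langle B,Y\rangle\ge\|\Delta_k\|_F-2\sigma$ has probability at least $3/4$ under $P_k$, and at least $1/(2M)$ under $Q$. Hence $\|\Delta_k\|_F\le2\sigma+\sqrt{2M(\Lambda_2+1)}$. As $\|a_k\|^2\le\|S_k\|$, also $\|a_k\|,\|\Gamma_k\|_F\lesssim1$.

By \eqref{eq:wg}, every harmonic polynomial $F$ satisfies
\[
\E[F(g)\,|\,R]=\big(\exp(\tfrac12\langle\Gamma_k,\nabla^2\rangle)F\big)(Ra_k).
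\]
For $F=T$, this shows that $\langle T,\TT_j\rangle$ is the mixture average of $\omega_j(g)T(g)$. Applied to the derivatives of $T$, it shows that $\E[\nabla^iT(g)\,|\,R]$ is a sum of boundedly many contractions of $T$ with copies of $Ra_k$ and $\Gamma_k$. Parseval's identity for the Hermite expansion now gives
\[
\E[T(g)^2\,|\,R]\le\sum_{i=0}^4\frac{\|S_k\|^i}{i!}\,\big\|\E[\nabla^iT(g)\,|\,R]\big\|_F^2\lesssim1+R^8.
\]
By Gaussian hypercontractivity, $\|T(g)\|_{L^4}\lesssim1$.

Finally, $T(w)=(D/\|g\|^2)^2\,T(g)$, and $\omega_j$ is $j$-Lipschitz as a function of $\log z_D^2$. For $\|g\|^2\ge D/2$ this implies
\[
|\omega_j(w)T(w)-\omega_j(g)T(g)|\le C(1+j)\,|T(g)|\,\big|\|g\|^2/D-1\big|.
\]
On the complement, the left-hand side is at most $2D^2$. By \eqref{eq:norm}, its $L^2$ norm is $\lesssim D^{-1/2}$. Both claims follow, since $\omega_0=1$.
\end{proof}

Algorithm \ref{alg:filter} removes mass until $Q$ has comparable moment bounds. Its two maximizations are eigenvalue problems of size at most $D^4$.

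\begin{algorithm}[!ht]
\caption{Filtering and Splitting}\label{alg:filter}
Set $u\coloneqq1$ and repeat the following steps.
\begin{enumerate}
\item Set $Q\coloneqq u\tilde P/\int u\dd\tilde P$ and normalize $Q$.
\item Maximize $\E_Q\langle B,Y\rangle^2$ over unit $B\in\Sym(D)$. If the maximum is at most $\Lambda_2$, go to Step 3. Otherwise let $\xi\coloneqq\langle B,Y\rangle$ for a maximizer $B$. Among the integers in $[-D,D]$, let $s_-$ be the smallest with $Q(\xi\le s_-)\ge\frac1{2M}$ and $s_+$ the largest with $Q(\xi\ge s_+)\ge\frac1{2M}$.

If $s_+-s_-\ge4Kr$, \textbf{return} $\{\xi>s\}$ with $s$ uniform in $[s_-,s_+]$. Otherwise set $\psi\coloneqq(\xi-s_-)^2$ and go to Step 4.
\item Maximize $\E_QT(w)^2$ over harmonic unit tensors $T$. If the maximum is at most $4\Lambda_4$, \textbf{return} $Q$. Otherwise set $\psi\coloneqq T(w)^2$ for a maximizer $T$.
\item Replace $u$ by $u\,(1-\psi/D^4)$.
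\end{enumerate}
\end{algorithm}

\begin{Proposition}\label{prop:filter}
Algorithm \ref{alg:filter} stops after at most $D^4$ rounds, and $\TV(Q,P)\le3\eta$ holds throughout. If it returns a set, then this set is a separator with probability at least $1/2$.
\end{Proposition}

\begin{proof}
Let $\tilde P_1\coloneqq\min\{\tilde P,P\}$ and $\tilde P_2\coloneqq\tilde P-\tilde P_1$. The measure $\tilde P_2$ has mass at most $\eta$. We prove by induction that
\begin{equation}\label{eq:invariant}
\int(1-u)\dd\tilde P_1\le\int(1-u)\dd\tilde P_2.
\end{equation}
This inequality implies $\int u\dd\tilde P\ge1-2\eta\ge2/3$ and $\TV(Q,P)\le3\eta$.

Suppose that the maximum in Step 2 exceeds $\Lambda_2$, and let $\xi_l\coloneqq\langle B,\Delta_l\rangle$. By Lemma \ref{lem:quad} and Chebyshev's inequality, $P_l(|\xi-\xi_l|\ge r-1)\le1/(4M)$. Since all weights are at least $1/M$, we get $|s_--\min_l\xi_l|\le r$ and $|s_+-\max_l\xi_l|\le r$. If $s_+-s_-\ge4Kr$, then Lemma \ref{lem:split} applies. Otherwise
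\[
\E_P\psi\le(\sigma+5Kr)^2\le36K^2r^2,\qquad\E_Q\psi\ge\operatorname{Var}_Q\xi\ge\Lambda_2-2\ge108K^2r^2.
\]
If $\psi$ is defined in Step 3, then $\E_P\psi\le\Lambda_4$ by Lemma \ref{lem:quart}, while $\E_Q\psi\ge3\Lambda_4$. In both cases $0\le\psi\le D^4$ and
\[
\int u\psi\dd\tilde P_1\le\E_P\psi\le\tfrac13\E_Q\psi\le\tfrac12\int u\psi\dd\tilde P.
\]
Hence Step 4 preserves \eqref{eq:invariant}. It removes mass at least $\frac23D^{-4}$, while the total removed mass is at most $2\eta$. This bounds the number of rounds.
\end{proof}

Directions in which a component is thin also give separators.

\begin{Lemma}\label{lem:thin}
For every moderate $\Lambda\ge1$ there is a moderate $\lambda\le1$ with the following property. Let $Q$ be normalized, $\TV(Q,P)\le3\eta$ and $\E_Q\langle B,Y\rangle^2\le\Lambda$ for all unit $B$. Given a unit vector $v$ with $\min_lv^\tT S_lv\le\lambda$, one finds a separator with probability at least $1/2$.
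\end{Lemma}

\begin{proof}
Under $Q$, the variable $(v^\tT w)^2=1+\langle vv^\tT,Y\rangle$ has mean at least $1/2$ and second moment at most $4\Lambda$. Thus it exceeds $1/4$ with probability at least $1/(64\Lambda)$. Under some $P_l$, this probability is at least $1/(100\Lambda)$. By Lemma \ref{lem:basic}(iii), we get $\max_lv^\tT S_lv\ge(C\Lambda)^{-4}$.

We apply Lemma \ref{lem:split} to $\xi\coloneqq\log(v^\tT w)^2$ and $\xi_l\coloneqq\log v^\tT S_lv$. By Lemma \ref{lem:basic}(iii), the radius $r'\coloneqq4\log(CM)$ is admissible. It remains to set $s_+\coloneqq-4\log(C\Lambda)$, $s_-\coloneqq s_+-4Kr'$ and $\lambda\coloneqq\mathrm e^{s_-}$.
\end{proof}

\subsection{Dimension Reduction}

The next proposition removes the dimension from the part of the cost which depends on $K$. Up to a small error, the matrices $\Delta_k$ are described by their restrictions to a subspace of moderate dimension and by $K$ further numbers each.

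\begin{Proposition}[Dimension Reduction]\label{prop:reduce}
For all moderate $\lambda,\delta_0\le1$ there is a moderate $D_0$ with the following property. Let $D\ge D_0$, suppose that Algorithm \ref{alg:filter} returns $Q$, and let $b_k\ge\lambda$ for all $k$. Then one efficiently finds a subspace $U\subseteq\R^D$ of moderate dimension with $e_1,e_D\in U$ and a subspace $V\subseteq\Sym(D)$ with $\dim V\le K$ such that, in Frobenius norm,
\[
\dist(\Delta_k-\Pi\Delta_k\Pi,V)\le\delta_0\qquad\text{for all }k.
\]
Here $\Pi$ is the orthogonal projection onto $U$.
\end{Proposition}

\begin{proof}
We take $D_0>M+1$. Then $d>M$, and hence $\nu_k\le M$ for all $k$. We will choose moderate numbers $\epsilon$, $N$, $\ell$ and $\delta\le\epsilon$, in this order, and then $D_0$.

1. \emph{Estimation of the tensors.} Let $\hat\TT_j$ be the harmonic projection of the estimate of $\E_Q[\omega_j(w)w^{\otimes4}]$. The positive and negative parts of $Q-P$ have mass at most $3\eta$ and are bounded by $Q$ and $P$, respectively. For harmonic unit $T$, the Cauchy--Schwarz inequality therefore gives
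\[
\big|\E_Q[\omega_jT]-\E_P[\omega_jT]\big|\le\sqrt{3\eta}\,\big(\sqrt{4\Lambda_4+1}+\sqrt{\Lambda_4}\big).
\]
By Lemma \ref{lem:quart}, $\hat\TT_j$ thus approximates the harmonic part of $\TT_j$.

The orthogonal complement of the harmonic tensors consists of the tensors $\sym(I\otimes B)$, $B\in\Sym(D)$, and
\[
\|\sym(I\otimes B)\|_F^2=\tfrac16\big((D+4)\|B\|_F^2+(\tr B)^2\big).
\]
Since $\tr\Gamma_k=-\|a_k\|^2$, the partial trace of $\TT_j$ has norm $\lesssim1$. Hence the nonharmonic part of $\TT_j$ has norm $\lesssim D^{-1/2}$. Altogether, $\|\hat\TT_j-\TT_j\|_F\lesssim\sqrt\eta+D^{-1/2}$. This is at most $\delta/2$ for suitable moderate $D_0$ and $\eta$.

2. \emph{The subspace $U$.} Regard $\hat\TT_0,\ldots,\hat\TT_J$ as $D\times D^3$ matrices. Let $U$ be spanned by $e_1$, $e_D$ and all their left singular vectors with singular value above $\delta/2$. Since $\|\hat\TT_j\|_F\lesssim1$, we have $\dim U\lesssim\delta^{-2}$. Every unit vector $v\perp U$ satisfies
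\begin{equation}\label{eq:flat}
\|\TT_j(v,\cdot,\cdot,\cdot)\|_F\le\delta,\qquad j=0,\ldots,J.
\end{equation}
Fix such a $v$, and let $f_j$ be as in Lemma \ref{lem:tails} with $\gamma_k\coloneqq v^\tT\Gamma_kv$ and $m_k\coloneqq(v^\tT a_k)^2$. For $y\ge0$ we have $0\le y^j-\min\{y,\ell\}^j\le y^{j+1}/\ell$. Hence \eqref{eq:Tj} gives
\[
|f_j-\ell^j\,\TT_j(v,v,v,v)|\lesssim1/\ell.
\]
Choose a moderate $N\ge\epsilon^{-2}$ for which the parameter bounds of Lemma \ref{lem:tails} hold. This is possible because $\nu_k\le M$ and $b_k\ge\lambda$. Then choose $\ell$ so large and $\delta$ so small that \eqref{eq:flat} implies $|f_j|\le N^{-c}$ for $j\le J$. The lemma yields
\begin{equation}\label{eq:diag}
(v^\tT a_k)^2\le\epsilon,\qquad|v^\tT\Delta_kv|\le2\epsilon\qquad\text{for all unit }v\perp U.
\end{equation}

3. \emph{Mixed entries.} By \eqref{eq:Rmom}, we have $\TT_0=\sum_k\alpha_k\big(3\sym(\Delta_k\otimes\Delta_k)+\kappa_ka_k^{\otimes4}\big)$ with $\kappa_k\coloneqq2/\nu_k-2\in[-2,0]$. For unit vectors $v\perp U$ and $z\in\R^D$, this gives
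\[
\TT_0(v,v,z,z)=\sum_k\alpha_k\Big(2(z^\tT\Delta_kv)^2+(v^\tT\Delta_kv)(z^\tT\Delta_kz)+\kappa_k(v^\tT a_k)^2(z^\tT a_k)^2\Big).
\]
By \eqref{eq:flat} and \eqref{eq:diag}, we conclude that $(z^\tT\Delta_kv)^2\lesssim\epsilon$. Hence $E_k\coloneqq\Delta_k-\Pi\Delta_k\Pi$ has spectral norm $\|E_k\|\lesssim\sqrt\epsilon$.

4. \emph{The subspace $V$.} The $E_k$ belong to $\mathcal Z\coloneqq\{B\in\Sym(D):\Pi B\Pi=0\}$. For unit $B\in\mathcal Z$,
\[
\langle\TT_0,B\otimes B\rangle=\sum_k\alpha_k\Big(\langle B,E_k\rangle^2+2\tr(B\Delta_kB\Delta_k)+\kappa_k(a_k^\tT Ba_k)^2\Big).
\]
From $\Pi B\Pi=0$ we get $|\tr(B\Delta_kB\Delta_k)|\le2\|\Delta_k\|\|E_k\|$ and $|a_k^\tT Ba_k|\le2\|a_k\|\|(I-\Pi)a_k\|$. Thus the known quadratic form $B\mapsto\langle\hat\TT_0,B\otimes B\rangle$ on $\mathcal Z$ differs from
\[
G(B)\coloneqq\sum_k\alpha_k\langle B,E_k\rangle^2
\]
by $\lesssim\sqrt\epsilon$ in spectral norm. Let $V$ be spanned by the top $K$ eigenvectors of the known form. Since $G$ has rank at most $K$, the remaining eigenvalues are $\lesssim\sqrt\epsilon$. Hence $G(B)\lesssim\sqrt\epsilon$ for all unit $B\in\mathcal Z$ orthogonal to $V$. This gives $\dist(E_k,V)\lesssim\epsilon^{1/4}$, which is at most $\delta_0$ for a suitable moderate $\epsilon$.
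\end{proof}

\subsection{Recovery of the Components}

\begin{Proposition}\label{prop:step}
There is an efficient procedure which, for each fixed $k$, returns with at least moderate probability a separator or a Student-$t$ distribution $\hat P$ with $\TV(\hat P,P_k)\le1/M$.
\end{Proposition}

\begin{proof}
Choose a moderate $\delta_1<1$ for which the bound in Lemma \ref{lem:tv} is at most $1/M$. Let $\lambda$ be given by Lemma \ref{lem:thin} for $\Lambda=\Lambda_2+1$, and $D_0$ by Proposition \ref{prop:reduce} for $\delta_0\coloneqq\delta_1\lambda/8$.

If $D\ge D_0$, we run Algorithm \ref{alg:filter}. By Proposition \ref{prop:filter}, we may assume that it returns $Q$. We then compute $U$ and $V$ as in Proposition \ref{prop:reduce}. If $D<D_0$, we only normalize $Q\coloneqq\tilde P$, set $U\coloneqq\R^D$ and $V\coloneqq\{0\}$, and redefine $\lambda$ by Lemma \ref{lem:thin} for $\Lambda=D_0^2$. In both cases, Lemma \ref{lem:thin} applies, and $\dim U$ and all $\|\Delta_l\|_F$ have moderate upper bounds.

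If $b_l=e_D^\tT S_le_D\le\lambda$ for some $l$, then $e_D$ yields a separator. Otherwise, all $\|\mu_l\|$ and $\|\Sigma_l\|$ have moderate upper bounds. We apply Lemma \ref{lem:subspace} to $U\cap e_D^\perp$ with a sufficiently large moderate $N$. Its queries can be put to $\tilde P$, because $\eta$ is small.

In case (b), the vector $\bar v\coloneqq(v,-x_0)$ satisfies $\|\bar v\|\ge1$ and $\bar v^\tT S_l\bar v\le b_l/N\le\lambda$. Again we obtain a separator.

In case (a), we have an estimate $\hat\nu$ of $\nu_k$, and we use the decomposition
\[
S_k=\Pi S_k\Pi+(I-\Pi)+(\Delta_k-\Pi\Delta_k\Pi).
\]
The first term is approximately known up to the factor $b_k$, which we guess. For the last term, we guess a point in a ball of moderate radius in $V$. Only $K+1$ real numbers are guessed. Hence, with at least moderate probability, we obtain a symmetric $\hat S$ with $\|\hat S-S_k\|_F\le\delta_1\lambda/4$.

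If $\lambda_{\min}(S_k)\le\lambda/2$, then a bottom unit eigenvector $v$ of $\hat S$ satisfies $v^\tT S_kv\le\lambda$ and yields a separator. Otherwise, $\hat P\coloneqq T_{\hat\nu}(\hat S)$ has the required accuracy by Lemma \ref{lem:tv}. Guessing which case occurs costs a constant factor in the probability.
\end{proof}

Now we can prove the upper bound.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
1. \emph{Recursion.} Let $c=c(K)\ge1$ be such that Proposition \ref{prop:step} holds with $\eta=M^{-c}$ and success probability $M^{-c}$. Assume first that $d_*\le M$ and that all weights are at least $1/M$. Set $M_1\coloneqq M$ and $M_{s+1}\coloneqq M_s^{c+2}$, and fix $k$. We say that the data distribution is at level $s$ if it is within $M_s^{-c}$ of a renormalized submixture of $P$ which has at most $s$ components and contains $P_k$.

At level $s$, we apply Proposition \ref{prop:step} with $M_s$ in place of $M$. Suppose that it returns a separator, which is impossible for $s=1$. We guess the side which carries $P_k$. The restriction of the data distribution to this side is within $3/M_s$ in $L^1$ of the weighted sum of the components on this side. The latter has mass at least $1/M$. After conditioning on this side, the total variation error is therefore at most $3M/M_s\le M_{s-1}^{-c}$, and we are at level $s-1$.

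Starting at level $K$, we conclude that for some $c'=c'(K)\ge1$ the following holds. If the data distribution is within $M^{-c'}$ of $P$, then an efficient run returns $P_k$ up to $1/M$ with probability at least $M^{-c'}$. Runs which exceed the cost of a successful run are aborted.

2. \emph{Small weights.} Let $M^{(0)}\coloneqq20Kd_*/\varepsilon$ and $M^{(i+1)}\coloneqq2K(M^{(i)})^{c'}$. For some $i\le K$, no weight lies in $[1/M^{(i+1)},1/M^{(i)})$. Let $M\coloneqq M^{(i)}$. The weights below $1/M$ sum to at most $M^{-c'}/2$. For large $c_K$, the perturbation allowed in (i) is also at most $M^{-c'}/2$. Hence Step 1 applies to the renormalized mixture of the remaining components. We perform $\lceil(M^{(i)})^{c'}\log(10K)\rceil$ runs for every $i\le K$. With probability at least $9/10$, the resulting list approximates each of these components up to $1/M$.

3. \emph{Selection.} We form all mixtures of $K$ list elements whose weights are multiples of $1/\lceil M^{(0)}\rceil$. One of them is within $(K+2)/M^{(0)}\le\varepsilon/6$ of $P$. Let $p_1,p_2,\ldots$ be their densities. On the sets $\{p_i>p_j\}$, we estimate the differences between $P$ and each candidate up to $\varepsilon/4$, by queries and by simulation. We return the candidate with the smallest maximal difference. For this minimum distance estimate \cite[Chapter 6]{DL01}, the triangle inequality gives an error of at most $3\cdot\varepsilon/6+2\cdot\varepsilon/4=\varepsilon$.

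4. \emph{Cost.} All $M^{(i)}$ and the numbers of runs and of candidates are bounded by powers of $d_*/\varepsilon$ whose exponents depend only on $K$. Thus the number of operations, the number of queries and the inverse tolerance are bounded as claimed. In the setting of (ii), every $Q$ in a successful run is bounded by a moderate multiple of the original mixture. Hence Lemma \ref{lem:normalize}, applied in the original coordinates, needs only queries. In the setting of (i), we answer each query and perform each normalization with fresh samples. At the price of a logarithmic factor, all estimates are then correct with probability at least $9/10$.
\end{proof}

%---------------------------------------
\section{Conclusions}\label{sec:concl}
%---------------------------------------
We showed that the part of the cost of learning Student-$t$ MMs which depends on the number of components is a power of $\min\{d,\bar\nu\}$. For SQ algorithms, this gives the exact threshold $\bar\nu=d^{o(1)}$ between the heavy-tailed and the Gaussian behavior.

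The exponents in the two bounds do not match. The lower bound has exponent $K$, whereas Lemma \ref{lem:semi} gives no explicit value for $c_K$. It is open whether $c_K=O(K)$ is possible. The lower bound concerns only SQ algorithms, and our algorithm is not meant for practical use. It would be interesting to know whether likelihood methods such as EM or iSPALM can exploit the information in the weighted fourth moments.

\appendix
%---------------------------------------
\section{Proofs of Lemmas \ref{lem:basic} and \ref{lem:tv}}\label{app:basic}
%---------------------------------------
\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) For independent centered variables of unit variance, Whittle's inequality \cite{Whittle60} states that $\E|\zeta^\tT B\zeta-\tr B|^p\le C_p\|B\|_F^p\max_i\E|\zeta_i|^{2p}$. By \eqref{eq:Rmom}, the last factor is bounded uniformly in $\nu$.

(ii) We may assume $s\le1/8$. Write $v^\tT\zeta=G+v_DR$ with an independent $G\sim\NN(0,1-v_D^2)$. If $v_D^2\le1/2$, then $G$ has a bounded density. Let $v_D^2>1/2$. On $[-\frac12,\frac12]$, the density of $R$ is at most $C\sqrt\nu\,(3/4)^{\nu-1}\le C$ by Stirling's formula, and it is zero for $\nu=\infty$. Hence the event $|R|\le1/2$ contributes at most $Cs$. If $|R|>1/2$, then $G$ has to lie in an interval of length $2s$ outside $[-\frac15,\frac15]$. There, every centered Gaussian density is bounded by $C$.

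(iii) By \eqref{eq:wg}, the quotient equals $(z^\tT\zeta)^2/(\|g\|^2/D)$ for a unit vector $z$. Both numerator and denominator are convex combinations of variables $(z_i^\tT\zeta)^2$ with unit vectors $z_i$. Such a combination has mean one, so that it exceeds $s^{-1/2}$ with probability at most $s^{1/2}$. If it is below $s^{1/2}$, then terms of total weight at least $1/2$ are below $2s^{1/2}$. By (ii) and Markov's inequality, this has probability at most $Cs^{1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tv}]
We may assume $\delta\le1/(4M^2)$. Apply the affine map which takes $T_\nu(S)$ to $T_\nu(0,I)$. It takes $\hat S$ to $A^{-1}\hat SA^{-\tT}$, which is within $\delta$ of $I$. The parameters $b',\mu',\Sigma'$ of this matrix satisfy
\[
|b'-1|\le\delta,\qquad\|\mu'\|\le2\delta,\qquad\|b'\Sigma'-I\|_F\le2\delta.
\]
First we keep $\nu$ fixed. Let $X\coloneqq Z/R$ and $X'\coloneqq\mu'+\Sigma'^{1/2}Z/R$. If $\nu\le M$, we compare $(X,R^2)$ with $(X',b'R^2)$. The Gamma marginals contribute at most $C\nu\delta^2$ to the divergence, and the conditional Gaussians on average at most $C\delta^2$. If $\nu>M$, then $d\le M$, and we compare $(X,R^2)$ with $(X',R^2)$, using $\|\Sigma'-I\|_F\le C\sqrt d\,\delta$. In both cases, the divergence between the laws of $X$ and $X'$ is at most $CM\delta^2$.

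Next we change $\nu$ to $\hat\nu$. If $\nu\le\delta^{-1/2}/2$, then $|\hat\nu/\nu-1|\le\sqrt\delta$. The laws of $R^2$ form an exponential family in $\nu$ with Fisher information at most $C/\nu^2$. Hence their divergence is at most $C\delta$. Otherwise $\nu>M$, so that $d\le M$, and $1/\nu,1/\hat\nu\le3\sqrt\delta$. By convexity,
\[
\KL\big(\NN(0,I)\,\|\,T_\nu(0,I)\big)\le\tfrac d2\,\E(R^2-1-\log R^2)\le d/\nu\le3M\sqrt\delta,
\]
and likewise for $\hat\nu$. Pinsker's inequality and the triangle inequality give the claim.
\end{proof}

%---------------------------------------
\section{Proof of Lemma \ref{lem:normalize}}\label{app:normalize}
%---------------------------------------
For invertible $L\in\R^{D\times D}$, let $w_L\coloneqq\sqrt D\,L\bar x/\|L\bar x\|$ and $Y_L\coloneqq w_Lw_L^\tT-I$. It suffices to find $L$ with $\|\E_QY_L\|_F\le1/D$. Indeed, this norm does not change if $L$ is multiplied from the left by an orthogonal matrix or by a scalar. By a QR decomposition, we may therefore assume that the last row of $L$ is $e_D^\tT$. Then $L$ acts on $x$ as an affine map.

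1. \emph{Samples.} We draw $n>D$ points from $Q$ by rejection. Almost surely, any $D$ of the vectors $\bar x_i$ are linearly independent. In particular, any $j$ of them span a space of dimension at least $jD/n$. Under this condition, the algorithm of Dadush and Ramachandran \cite[Theorem 2.4]{DR24} finds $L$ and scalars $r_i$ such that $v_i\coloneqq r_iL\bar x_i$ satisfy
\[
\sum_iv_iv_i^\tT=I,\qquad\sum_i\big(\|v_i\|^2-D/n\big)^2\le\epsilon^2.
\]
Its cost is polynomial in $n$ and $\log(1/\epsilon)$. For $\epsilon\coloneqq1/(2D\sqrt n)$, the empirical mean of $Y_L$ has norm at most $\sum_i|\|v_i\|^2-D/n|\le1/(2D)$.

For unit $B$, the function $\langle B,Y_L\rangle$ takes values in $[-D,D]$, and its superlevel sets are given by quadratic inequalities in $x$. Such sets form a class of VC dimension at most $D^2$. By the Vapnik--Chervonenkis inequality, $n=\lceil D^C\log(2/p)\rceil$ samples make the deviation between empirical and true means at most $1/(2D)$, uniformly in $L$ and $B$, with probability at least $1-p$.

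2. \emph{Queries.} Start with $L=I$ and let $t\coloneqq1/(4D)$. Estimate $\E_QY_L$ by a symmetric matrix $G$ up to $1/(8D)$. If $\|G\|_F\le1/(2D)$, stop. Otherwise replace $L$ by $(I-tG)^{1/2}L$. Consider
\[
\Phi(L)\coloneqq D\,\E_Q\log\big(\|L\bar x\|^2/\|\bar x\|^2\big)-\log\det(L^\tT L).
\]
Since $\|tG\|\le1/2$, one step changes $\Phi$ by at most
\[
-t\langle G,\E_QY_L\rangle+t^2\|G\|_F^2\le-\tfrac t2\|G\|_F^2\le-1/(32D^3).
\]
If $v$ is a top right singular vector of $L$, then $\Phi(L)\ge-D\,\E_Q\log\big(\|\bar x\|^2/(v^\tT\bar x)^2\big)$, and the integrand is nonnegative. Under a component of an element of $\MM_b(d,K,\infty)$, we have $\|\bar x\|/|v^\tT\bar x|\le2^{Cd}\|\zeta\|/|z^\tT\zeta|$ for a unit vector $z$. By Lemma \ref{lem:basic}(ii), the integrand has mean at most $CD$ under this component. Hence $\Phi$ is bounded below by $-D^2$ times a moderate number. As $\Phi(I)=0$, the number of steps is at most $D^5$ times a moderate number. \hfill$\Box$

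%---------------------------------------
\end{document}
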